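# On Local Recovery in Mixture-of-Experts Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-layer Mixture-of-Experts (MoE) model initialized near orthogonal linear teachers recovers them at an exponential rate, and its expert outputs become orthogonal. We give a shorter, self-contained proof of this theorem of Anonymous (2027). First, along a ray of inputs, expert perturbations produce terms $e^{a\alpha}$ and router perturbations produce terms $\alpha e^{a\alpha}$. These cannot cancel, so one exact identity establishes positive curvature without error estimates. Second, the output cosine is bounded pointwise through $\min\{1,z\}\le\sqrt z$, which removes a small-ball estimate and the optimization built on it. Finally, standard linearization gives the theorem with the original contraction rate.

## 1 Introduction

An MoE layer combines the outputs of several experts with weights chosen by a router. Anonymous (2027) observe that the effects of experts on the loss of pretrained language models are nearly additive. In a single-layer model, they trace additivity to orthogonal expert outputs. Their Theorem 4.1 states that gradient flow started near an orthogonal teacher solution converges to it exponentially, and that the mean output cosine decays exponentially as well.

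Most of their proof lies in two lemmas. The curvature lemma constructs a cone on which one expert dominates, bounds the remaining expert and router terms there, and then projects onto each teacher's output space. The cosine lemma bounds the probability of a small teacher output, splits an expectation at a threshold, optimizes the threshold, and applies Hölder's inequality. This raises a question:

*Can local recovery be proved without these estimates?*

First, we obtain the curvature from the quotient rule. When the input is scaled by $\alpha$, a derivative in the router carries one more factor of $\alpha$ than a derivative in the experts. The two parts of a null direction must therefore vanish separately, and each can be read off directly (Appendix B.1).

Second, we take the square root in the cosine bound before integrating. Normalizing an output introduces a singularity no worse than $1/|u|$ in one coordinate $u$. Its square root is integrable, so small outputs need no separate treatment (Appendix B.2).

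Finally, we linearize the gradient at the teacher solution to obtain the full theorem (Appendix A.3). The proof uses only calculus and linear algebra, and it assumes no result from the original paper.

## 2 Background and Related Work

The closest work is Anonymous (2027), which contains the only earlier proof of the theorem that we know. We keep its model, its division into a curvature lemma and a cosine lemma, its idea of examining rays of inputs, and its comparison of normalized student and teacher outputs. Deducing local convergence from positive curvature is Lyapunov's classical linearization argument, and local curvature is a standard tool in network recovery (Zhong et al., 2017). Our contribution is the shorter treatment of the two lemmas.

Other convergence results concern different objectives or architectures. Liao & Kyrillidis (2025) study a sigmoid router with Hermite experts and use a positive definite Hessian in the final phase of training. Candocia et al. (2026) prove a global guarantee for overparameterized gradient EM with linear experts and well-separated Gaussian clusters. Neither result treats a softmax router under squared loss.

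Linear independence is the usual route to MoE identifiability (Jiang & Tanner, 1999). Nguyen et al. (2024) derive least-squares estimation rates from an independence condition on expert derivatives, which linear experts violate. Tran et al. (2025) characterize functionally equivalent MoEs by clearing softmax denominators and comparing exponentials with polynomial coefficients. We apply that device to the first variation in one variable, where it reduces to a familiar fact about solutions of linear differential equations. Taking a fractional moment to integrate a reciprocal is also a known device, for example in Aizenman & Molchanov (1993).

## 3 Local Recovery in the Single-Layer MoE

We use the setting of Anonymous (2027). Fix $N\ge2$, $\sigma>0$, and distinct centers $\mu_1,\dots,\mu_N\in\mathbb R^d$ of equal norm. A sample consists of a uniform index $c\in\{1,\dots,N\}$, an input $x\sim\mathcal N(\mu_c,\sigma^2I_d)$, and the target $y=T_cx$, where $T_c\in\mathbb R^{m\times d}$. The parameters $\theta=(W,R)$ consist of experts $W_i\in\mathbb R^{m\times d}$ and router vectors $r_i\in\mathbb R^d$. The prediction and the loss are

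$$
y_\theta(x)=\frac{\sum_i e^{r_i^\top x}\,W_ix}{\sum_j e^{r_j^\top x}},\qquad \mathcal L(\theta)=\tfrac12\,\mathbb E\|y_\theta(x)-y\|^2. \tag{3.1}
$$

Write $\widehat u=u/\|u\|$, with $\widehat 0=0$. The mean absolute output cosine is

$$
\mathcal C(W)=\binom N2^{-1}\sum_{i<j}\mathbb E\,\big|\langle\widehat{W_ix},\widehat{W_jx}\rangle\big|. \tag{3.2}
$$

**Assumption 3.1** (Orthogonal teachers)**.** *The teachers are nonzero, and $T_i^\top T_j=0$ for $i\ne j$.*

The original assumption leaves "nonzero" implicit, but its proof uses this condition (Appendix E.1 there), and the theorem requires it. If $T_1=0$, an arbitrarily small perturbation of the teachers makes $W_1$ and $W_2$ nonzero and proportional, so that $\mathcal C(W)\ge\binom N2^{-1}$.

### 3.1 Gradient Flow Recovers the Teachers Locally

A common shift of the router vectors does not change $y_\theta$. Hence $\sum_i\nabla_{r_i}\mathcal L=0$, and the flow $\dot\theta=-\nabla\mathcal L(\theta)$ preserves the space $\Theta=\{(W,R):\sum_ir_i=0\}$. As in the original theorem, we work in $\Theta$ with the norm $\|\theta\|^2=\sum_i\|W_i\|_F^2+\sum_i\|r_i\|^2$.

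The teacher solution $\theta_*\in\Theta$ has experts $T_i$ and router vectors $r_i^*=(\mu_i-\bar\mu)/\sigma^2$, where $\bar\mu$ is the mean of the centers. Let $\mathcal M$ be the set obtained from $\theta_*$ by permuting the pairs $(T_i,r_i^*)$.

**Theorem 3.1** (Local recovery; Anonymous, 2027, Theorem 4.1)**.** *Under Assumption 3.1, there are constants $r,\kappa,K_0>0$, depending only on the model, with the following property. If $\theta(0)\in\Theta$ and $e_0=\operatorname{dist}(\theta(0),\mathcal M)<r$, then the gradient flow exists for all $t\ge0$ and satisfies*

$$
\operatorname{dist}(\theta(t),\mathcal M)\le e_0e^{-\kappa t},\qquad \mathcal C(W(t))\le\min\{1,K_0\sqrt{e_0}\,e^{-\kappa t/2}\}. \tag{3.3}
$$

Appendix A derives the theorem from two lemmas, which are proved in Appendix B.

### 3.2 Two Elementary Facts Replace the Estimates

Table 1 compares the two proofs. Both allow teachers of any positive rank, and both take $\kappa$ to be half the smallest Hessian eigenvalue at $\theta_*$. Our $K_0$ is a single finite expectation, whereas the original proof gives a constant in closed form.

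Table 1: Ingredients of the two proofs.

| Task | Anonymous (2027) | This proof |
|---|---|---|
| Positive curvature | Dominance cones, exponential bounds on routing weights, two remainder estimates, projections onto teacher ranges | One identity and the independence of $e^{a\alpha}$, $\alpha e^{a\alpha}$ |
| Cosine bound from normalized outputs | Small-ball and second-moment bounds, truncation, threshold optimization, Hölder's inequality | A pointwise square root and the local integrability of $\lvert u\rvert^{-1/2}$ |
| Contraction | Hessian bounds on a ball, uniqueness of the nearest solution | Linearization at one point |

## 4 Conclusion

Local recovery follows from two observations: router and expert perturbations cannot cancel along a ray, and the singularity caused by normalization has an integrable square root. The same arguments raise the cosine exponent from $1/2$ to any number below one and give parameter recovery for all pairwise distinct teachers (Appendix C). Like the original theorem, these results are local and do not address random initialization.

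## References

Michael Aizenman and Stanislav Molchanov. Localization at large disorder and at extreme energies: An elementary derivation. *Communications in Mathematical Physics*, 157:245–278, 1993.

Anonymous. On the additivity of expert contributions in mixture-of-experts models. Under review at the *International Conference on Learning Representations*, 2027.

Adrian Candocia, Aamod Varma, and Mark Davenport. Provably learning mixtures of linear experts. *arXiv preprint arXiv:2611.05184*, 2026.

Wenxin Jiang and Martin A. Tanner. On the identifiability of mixtures-of-experts. *Neural Networks*, 12(9):1253–1258, 1999.

Fangshuo Liao and Anastasios Kyrillidis. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. *arXiv preprint arXiv:2510.07205*, 2025.

Huy Nguyen, Nhat Ho, and Alessandro Rinaldo. On least square estimation in softmax gating mixture of experts. In *International Conference on Machine Learning*, PMLR 235:37707–37735, 2024.

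Viet-Hoang Tran et al. On linear mode connectivity of mixture-of-experts architectures. *arXiv preprint arXiv:2509.11348*, 2025.

Kai Zhong, Zhao Song, Prateek Jain, Peter L. Bartlett, and Inderjit S. Dhillon. Recovery guarantees for one-hidden-layer neural networks. In *International Conference on Machine Learning*, PMLR 70:4140–4149, 2017.

# Appendix

## A Proof of Local Recovery

### A.1 Posterior Target and Notation

Since the centers have equal norm, the density of cluster $i$ at $x$ is $e^{r_i^{*\top}x}$ times a factor independent of $i$. Bayes' rule therefore gives

$$
\mathbb E[y\mid x]=y_{\theta_*}(x). \tag{A.1}
$$

All parameter derivatives are taken in $\Theta$. We write $J_\theta(x)$ for the Jacobian of $\theta\mapsto y_\theta(x)$ and set $J_*=J_{\theta_*}$. A direction $\xi\in\Theta$ has expert components $U_i$ and router components $v_i$, with $\sum_iv_i=0$.

### A.2 Supporting Lemmas

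Both lemmas are stated under Assumption 3.1. The first gives the curvature, and the second passes from parameters to cosines.

**Lemma A.1** (No null directions)**.** *If $\xi\in\Theta$ and $J_*(x)\xi=0$ for all $x\in\mathbb R^d$, then $\xi=0$.*

**Lemma A.2** (Square-root bound on the cosine)**.** *There is a constant $0<K_0<\infty$ such that $\mathcal C(W)\le K_0\sqrt{\|\theta-\theta_*\|}$ for all $\theta=(W,R)\in\Theta$.*

### A.3 Proof of Theorem 3.1

*Proof.* **Step 1. Linearize the gradient.** The softmax has bounded derivatives of every order. Each parameter derivative of $\|y_\theta(x)-T_cx\|^2$ is thus bounded by a polynomial in $\|x\|$, locally uniformly in $\theta$. Gaussian moments are finite, so $\mathcal L$ is smooth and may be differentiated under the expectation. By (A.1),

$$
\nabla\mathcal L(\theta)=\mathbb E\big[J_\theta^\top(y_\theta-y_{\theta_*})\big].
$$

This vanishes at $\theta_*$, where its derivative is $H=\mathbb E[J_*^\top J_*]$. Since $J_*$ is continuous and the input density is positive, Lemma A.1 gives $\langle\xi,H\xi\rangle=\mathbb E\|J_*\xi\|^2>0$ for $\xi\ne0$. Set $\kappa=\lambda_{\min}(H)/2>0$. By the definition of the derivative, there is an $r>0$ such that

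$$
\|\nabla\mathcal L(\theta_*+\xi)-H\xi\|\le\kappa\|\xi\|\qquad\text{whenever }\|\xi\|\le r. \tag{A.2}
$$

**Step 2. Follow the flow.** Permuting the pairs $(W_i,r_i)$ is a linear isometry that preserves $\mathcal L$, $\mathcal C$, and $\mathcal M$. We may therefore assume that $\xi(t)=\theta(t)-\theta_*$ has $\|\xi(0)\|=e_0<r$. While $\|\xi\|\le r$, (A.2) gives

$$
\tfrac12\tfrac{d}{dt}\|\xi\|^2=-\langle\xi,\nabla\mathcal L(\theta_*+\xi)\rangle\le-\langle\xi,H\xi\rangle+\kappa\|\xi\|^2\le-\kappa\|\xi\|^2 .
$$

Thus $\|\xi\|$ never reaches $r$, the flow exists for all $t\ge0$, and

$$
\operatorname{dist}(\theta(t),\mathcal M)\le\|\xi(t)\|\le e_0e^{-\kappa t}.
$$

Lemma A.2 and $\mathcal C\le1$ give the second bound in (3.3). ∎

## B Proofs of the Supporting Lemmas

### B.1 Proof of Lemma A.1

*Proof.* The functions $\alpha^ke^{a\alpha}$, with $a\in\mathbb R$ and $k\in\{0,1\}$, are linearly independent on $\alpha>0$, also when the coefficients are vectors. Indeed, a nontrivial finite combination, divided by the fastest-growing function that occurs in it, tends to a nonzero limit as $\alpha\to\infty$.

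Fix $x$ such that the numbers $a_i=r_i^{*\top}x$ are distinct and the vectors $T_ix$ are nonzero. This excludes only finitely many proper subspaces. With $b_i=v_i^\top x$,

$$
y_{\theta_*+\tau\xi}(\alpha x)=\alpha\,\frac{\sum_ie^{(a_i+\tau b_i)\alpha}\,(T_i+\tau U_i)x}{\sum_je^{(a_j+\tau b_j)\alpha}} .
$$

By hypothesis, the derivative at $\tau=0$ vanishes. The quotient rule gives, for every $\alpha>0$,

$$
\underbrace{\Big(\sum_je^{a_j\alpha}\Big)\Big(\sum_ie^{a_i\alpha}U_ix\Big)}_{A(\alpha)}\;+\;\alpha\,\underbrace{\sum_{i,j}e^{(a_i+a_j)\alpha}(b_i-b_j)\,T_ix}_{B(\alpha)}\;=\;0. \tag{B.1}
$$

Both $A$ and $B$ are combinations of pure exponentials. After equal exponents are collected, independence makes every coefficient of each vanish, so $A=B=0$ on all of $\mathbb R$.

The first factor of $A$ is positive and the $a_i$ are distinct, so independence gives $U_ix=0$ for every $i$. Since $\sum_jb_j=0$, we also have

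$$
0=B(0)=N\sum_ib_i\,T_ix .
$$

The vectors $T_ix$ are nonzero and orthogonal, so $v_i^\top x=b_i=0$ for every $i$. These conclusions hold for a dense set of $x$, and hence $\xi=0$. ∎

### B.2 Proof of Lemma A.2

*Proof.* Let $\varepsilon=\|\theta-\theta_*\|$ and $q(x)=\max_i\|x\|/\|T_ix\|$, which is finite almost surely. For $v\neq0$, the identity $\|v\|(\widehat u-\widehat v)=(u-v)+(\|v\|-\|u\|)\widehat u$ gives $\|\widehat u-\widehat v\|\le2\|u-v\|/\|v\|$. Each $\widehat{W_ix}$ therefore lies within $2\varepsilon q(x)$ of $\widehat{T_ix}$. All these vectors have norm at most one and the $\widehat{T_ix}$ are orthogonal, so for $i\ne j$,

$$
\big|\langle\widehat{W_ix},\widehat{W_jx}\rangle\big|\le\min\{1,4\varepsilon q(x)\}\le2\sqrt{\varepsilon q(x)}. \tag{B.2}
$$

Averaging proves the bound with $K_0=2\,\mathbb E\sqrt{q(x)}$.

To see that $K_0$ is finite, let $w_i^\top$ be a nonzero row of $T_i$, so that $\|T_ix\|\ge|w_i^\top x|$. The input density times $\|x\|^{1/2}$ is at most $Ce^{-\|x\|^2/(4\sigma^2)}$ for some constant $C$. Hence

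$$
\mathbb E\sqrt{q(x)}\le C\sum_i\int_{\mathbb R^d}|w_i^\top x|^{-1/2}\,e^{-\|x\|^2/(4\sigma^2)}\,dx .
$$

In orthonormal coordinates with first axis along $w_i$, the $i$-th integral factors. It is finite because $|u|^{-1/2}$ is integrable near zero. ∎

## C Further Consequences

The proof of Theorem 3.1 is complete and does not use the following remarks.

**Population gradient descent.** Let $\theta_{k+1}=\theta_k-\eta\nabla\mathcal L(\theta_k)$ with $0<\eta\le1/\lambda_{\max}(H)$, and put $\xi_k=\theta_k-\theta_*$. If $\|\xi_k\|\le r$, then (A.2) gives

$$
\|\xi_{k+1}\|\le\|(I-\eta H)\xi_k\|+\eta\kappa\|\xi_k\|\le(1-\eta\kappa)\|\xi_k\|.
$$

By induction and Lemma A.2, (3.3) holds with $(1-\eta\kappa)^k$ in place of $e^{-\kappa t}$. This recovers the bounds in Corollary D.2 of Anonymous (2027).

**Faster cosine decay.** For any $0<\gamma<1$, we may use $\min\{1,z\}\le z^\gamma$ in (B.2), and $|u|^{-\gamma}$ is still integrable near zero. Hence $\mathcal C(W(t))\le K_\gamma e_0^\gamma e^{-\gamma\kappa t}$, where $K_\gamma=\mathbb E(4q)^\gamma<\infty$.

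**Teachers that are not orthogonal.** The distance bound in (3.3) needs only pairwise distinct teachers. In Appendix B.1, choose $x$ so that the $a_i$ are distinct and the $T_ix$ are distinct, and order the indices so that $a_1>\dots>a_N$. As before, $U_ix=0$ and

$$
B(\alpha)=\sum_{i<j}e^{(a_i+a_j)\alpha}(b_i-b_j)(T_i-T_j)x=0 .
$$

Suppose that $k$ is the first index with $b_k\ne b_1$. Every nonzero term has $j\ge k$, so the nonzero term $(1,k)$ has a strictly larger exponent than all the others, which contradicts independence. The $b_i$ are therefore equal, and they vanish because their sum is zero. Lemma A.1 follows, and Appendix A.3 gives the distance bound without change.
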